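# Disambiguation of Weak Supervision Recovers Fully Supervised Rates when Classes Touch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner given sets of candidate labels can pool those sets around each test point, or it can first commit to one label per training point. Cabannes, Bach and Rudi (2021) observed that the second approach, disambiguation, works better. Under their assumptions, however, classes are separated and both approaches converge exponentially. We show that the rates differ when classes touch. In dimension $d\ge3$, nearest neighbor disambiguation attains the rate $n^{-2/(d+2)}$ of fully supervised nearest neighbors, for general metric losses and without any knowledge or regularity of the corruption process. This holds both for the exact non-convex program and after $O(\log n)$ rounds of alternating minimization. In contrast, every rule that predicts from the candidate sets and their distances to the test point is limited to $n^{-1/d}$.

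## 1. Introduction

Annotators rarely hesitate equally about all inputs. A common species may always be named precisely, while a rare one is often reported within a list of possibilities. This imbalance is harmless in the interior of a class. Near the frontier between two classes, the better annotated side wins local votes and pushes the estimated frontier into the other side.

Cabannes et al. (2021) proposed to select mutually consistent labels from the candidate sets before learning a predictor. On data with skewed corruption, this outperformed the infimum loss estimator of Cabannes et al. (2020). Their theory does not account for the gap, since it assumes separated classes, and they note that the baseline then converges exponentially too. We ask whether committing to labels brings any statistical advantage.

It does, and the advantage is polynomial. Call a rule *radial* if it sees only the candidate sets and their distances to the test point. For two classes with a $C^2$ frontier in dimension $d\geq 3$, we obtain the following worst-case rates, all tight up to constants.

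| | Full labels | Partial labels |
|---|---|---|
| Best radial rule | $n^{-2/(d+2)}$ | $n^{-1/d}$ |
| Nearest neighbors after disambiguation | $n^{-2/(d+2)}$ | $n^{-2/(d+2)}$ |

Sections 2 and 3 recall the problem and the algorithms. The contributions follow.

- In Section 4, we show that each round of disambiguation contracts the layer of mislabelled points. We deduce the fully supervised rate for structured outputs, both for global minimizers and for the heuristic used in practice. We also show that exact disambiguation collapses when annotations are too scarce.
- In Section 5, we determine the best rates of radial rules. These include the infimum loss with nearest neighbors and the adaptive method of Errandonea et al. (2026).

Earlier work is discussed in Section 6 and open questions in Section 7. Complete proofs are in the appendix.

## 2. Partial Labelling with Touching Classes

This section fixes the statistical model. To avoid edge effects, inputs live in the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$, $d\ge2$, with distance $|x-x'|$, closed balls $B(x,r)$ and volume $\lambda$. The output space $\mathcal Y$ has $m\ge2$ elements. The loss $\ell$ is a metric on $\mathcal Y$ whose nonzero values lie in $[1,\Lambda]$. Examples are the 0-1, Hamming and Kendall losses.

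Labels are given by a measurable map $f^*:\mathcal X\to\mathcal Y$. We observe $n$ independent copies $(x_i,s_i)$ of a pair $(X,S)$, where $S\subset\mathcal Y$ contains $f^*(X)$ almost surely. The error of an estimator $f$ is
$$\mathcal E(f)=\mathbb E\,\ell(f(X),f^*(X)),$$
the expectation being over the sample and an independent $X$. We write
$$\mathcal X_a=\{x: f^*(x)=a\},\qquad \tau(x)=\operatorname{dist}\big(x,\mathcal X\setminus\mathcal X_{f^*(x)}\big).$$
The assumptions of Cabannes et al. (2021) keep distinct classes at a positive distance from each other. Here the frontier $\{\tau=0\}$ runs through a region of positive density.

## 3. Learning Algorithms

We now recall the estimators to be compared. Let $N(x)$ index the $k$ nearest neighbors of $x$, a sample point being its own neighbor. Let $N_j^-=\{i:j\in N(x_i)\}$. All ties may be broken arbitrarily.

**Exact disambiguation.** With nearest neighbor weights, the algorithm of Cabannes et al. (2021) minimizes
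$$Q(z,y)=\sum_{i=1}^n\sum_{j\in N(x_i)}\ell(z_i,y_j)\qquad\text{over } z\in\mathcal Y^n,\ y\in\textstyle\prod_j s_j .\tag{1}$$
It then predicts by the vote
$$f(x)\in\arg\min_{z\in\mathcal Y}\sum_{j\in N(x)}\ell(z,y_j).\tag{2}$$
We denote by $\hat f$ the vote associated with any minimizer of (1).

**Alternating minimization.** Given a predictor $f$, choose
$$y_j\in\arg\min_{y\in s_j}\sum_{i\in N_j^-}\ell(f(x_i),y).\tag{3}$$
We call the vote (2) of these labels an *update* of $f$. The heuristic produces $f^0,f^1,\dots$, each an update of the previous one. Of the initialization we require only that
$$f^0(x)\in\textstyle\bigcap_{j\in N(x)}s_j\quad\text{whenever this intersection is nonempty.}\tag{4}$$
The initialization that Cabannes et al. (2021) propose for "well-behaved" problems satisfies (4), because it minimizes a sum whose $j$-th term is minimized exactly on $s_j$.

**Baselines.** The infimum loss estimator with weights $\alpha$ is
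$$f^{\rm IL}(x)\in\arg\min_{z\in\mathcal Y}\sum_{i=1}^n\alpha_i(x)\min_{y\in s_i}\ell(z,y).\tag{5}$$
With nearest neighbor weights it also satisfies (4), and it belongs to the following family.

**Definition 1 (Radial rule).** An estimator is *radial* if $f(x)=F_n\big(x,(|x-x_i|,s_i)_{i\le n}\big)$ for some measurable, possibly randomized, map $F_n$.

This allows any encoding of the sets, signed kernel weights, any decoding, and a number of neighbors adapted to the sets seen around $x$. Disambiguation is not radial, since it also uses the neighborhoods of the training points.

## 4. Convergence Result

In this section, we bound the errors of $\hat f$ and $f^T$ by tracking how deep inside a class a mistake can occur.

### 4.1 Learnability assumptions

**Assumption 1 (Regular inputs).** $X$ has a density $p$ such that $\log p$ is $L$-Lipschitz.

To measure how firmly a set $s\ni a$ rules out a rival label $z\ne a$, define
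$$G(a,z,s)=\min_{y\in s}\frac{\ell(a,z)+\ell(z,y)-\ell(a,y)}{2\,\ell(a,z)}\in[0,1].$$
By this definition and the triangle inequality, every $y\in s$ satisfies
$$\ell(z,y)-\ell(a,y)\ge(2G(a,z,s)-1)\,\ell(a,z),\qquad \ell(z,y)\ge G(a,z,s)\,\ell(a,z).\tag{6}$$

**Assumption 2 (Non-ambiguity).** There is $\beta\in(0,1]$ such that $\mathbb E[G(f^*(x),z,S)\mid X=x]\ge\beta$ for almost every $x$ and every $z\neq f^*(x)$.

For an open ball or half-space $U$, let $\delta_U(x)$ be the signed distance from $x$ to $\partial U$, positive inside. We call it the *depth* of $x$ in $U$.

**Assumption 3 (Piecewise smooth frontiers).** There are $\rho\in(0,1/4]$, $A>0$ and a measurable $D:\mathcal X\to[0,\rho]$ with two properties.

1. For almost every $x$ with $\tau(x)\le\rho$, some open ball $U$ of radius $\rho$ satisfies $\delta_U(x)=\tau(x)$ and $U\cap B(x,D(x))\subset\mathcal X_{f^*(x)}$.
2. For all $u\in(0,\rho]$ and $v>0$, we have $\lambda\{\tau\le u,\ D\le v\}\le Auv$.

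Disjoint closed $C^2$ frontiers satisfy this with $D\equiv\rho$. The function $D$ allows for corners and junctions. For a polyhedral partition, one takes a small multiple of the distance to the faces of codimension two, capped at $\rho$.

### 4.2 Fully supervised convergence rates

Let $r=(k/n)^{1/d}$. The typical radius of $N(x)$ is $\varrho(x)=r(\omega_dp(x))^{-1/d}$, where $\omega_d$ is the volume of the unit ball. Fix $b\ge2\max(r,\sup\varrho)$ with $b/r$ depending only on $(d,L)$. For a large enough constant $C_*=C_*(d,L)$, we assume that
$$R:=C_*\frac r\beta\log\frac{2\Lambda}{\beta}\le\frac\rho4,\qquad k\ge \frac{C_*}{\beta^2}\log(mn).\tag{7}$$

Put $w_z(x,s)=G(f^*(x),z,s)$ if $z\ne f^*(x)$, and $w_z(x,s)=0$ otherwise. We measure the local irregularity of the sample by
$$\varepsilon(x)=Lr+\frac1k\sup_{w,V}\Big|\sum_{j=1}^nw(x_j,s_j)\mathbf 1_V(x_j)-n\,\mathbb E[w(X,S)\mathbf 1_V(X)]\Big|.$$
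Here $w$ is the constant $1$ or one of the $w_z$. The set $V$ is the intersection of a ball contained in $B(x,3b)$ with a ball, a half-space or the whole space.

**Lemma 2 (Contraction).** *Under Assumptions 1 and 2 and condition (7), there are $c_0,c_1\in(0,1)$ and $C_1$, depending only on $(d,L)$, such that the following holds on the event $\Omega=\{\sup_x\varepsilon(x)\le c_0\beta\}$.*

*Let $U$ be an open ball of radius $R_U\ge R$, or an open half-space with $R_U=\infty$. Suppose that $U\cap B(x,2b)\subset\mathcal X_a$ and $0\le h\le R_U/2$. If $f=a$ on $B(x,2b)\cap\{\delta_U>h\}$, then every update of $f$ equals $a$ at $x$, provided that*
$$\delta_U(x)>h-c_1\beta\min(h,r)+C_1r\Big(\frac r{R_U}+\varepsilon(x)\Big).\tag{8}$$

The last term of (8) accounts for curvature and sampling noise, and is present under full supervision too. An imbalance in annotation between the two sides adds no term to (8).

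**Theorem 3 (Fully supervised rates).** *Under Assumptions 1–3 and condition (7), for every $T\ge0$,*
$$\mathcal E(f^T)\le C\Lambda\left(R^2+\frac r\beta\sqrt{\frac{\log(m/\beta)}k}+re^{-c\beta T}+e^{-c\beta^2k}\right),\tag{9}$$
*where $c,C>0$ depend only on $(d,L,A,\rho)$. The same bound holds for $\hat f$ with $T=\infty$. In particular, for fixed $(\beta,m,\Lambda)$, $k\asymp n^{2/(d+2)}$ and $T\ge C\beta^{-1}\log n$, both errors are $O(n^{-2/(d+2)})$.*

*Sketch for Theorem 3.* The argument has two stages.

- Mistakes are first confined to depth $O(r)$, away from junctions. For the iterates, this follows from (4). For global minimizers, it follows from a local comparison of values of $Q$.
- Suppose that mistakes are confined to depth $h$. All deeper points then vote correctly, however vague their annotations. Within the layer, the candidate sets deny any rival a fraction $\beta$ of the votes. The layer thus shrinks to $(1-c\beta)h+O(r^2+r/\sqrt k)$, and we iterate.

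Appendices A.1–A.4 give the proof. ∎

### 4.3 Discussion on assumptions

**How strong is Assumption 2?** It places no regularity on the map $x\mapsto\mathbb P(S\in\cdot\mid X=x)$. It implies the condition $\mathbb P(z\in S\mid X=x)\le\eta<1$ of Cour et al. (2011), with $\eta=1-\beta$. The converse holds in the usual examples.

For the 0-1 loss, $G\ge\frac12\mathbf 1_{z\notin s}$, so one can take $\beta=(1-\eta)/2$, or $\beta=1-\eta$ with two classes. For the Kendall loss with partial orderings, $G(a,z,s)$ is at least the observed fraction of the pairs on which $a$ and $z$ disagree. One can therefore take $\beta=(1-\eta)/\Lambda$, or $\beta=q$ if each pair is observed with probability at least $q$. The bound (9) is then polynomial in the number of items. The Hamming loss with missing coordinates is handled in the same way.

**Must neighborhoods be small compared with $\beta$?** For exact disambiguation they must. The first condition in (7) is necessary up to its logarithm.

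**Proposition 4 (Collapse).** *Let $\mathcal Y=\{0,1\}$ with the 0-1 loss, let $X$ be uniform, and let $\lambda(\mathcal X_1)=1/2$. Independently of $X$, let $S=\{f^*(X)\}$ with probability $\beta$, and $S=\mathcal Y$ otherwise. There is $C=C(d)$ such that, for all $C\log n\le k\le n$,*
$$\mathcal E(\hat f)\ge\tfrac12-C\beta/r-1/n .$$

Take two slabs and $n^{-1}\ll\beta\ll n^{-1/d}$. Then $\hat f$ is asymptotically no better than chance for all these $k$, whereas copying the nearest revealed label has error $O((n\beta)^{-1/d})$ (Appendix A.6).

## 5. Learning without Disambiguation

This section shows that radial rules cannot match Theorem 3. We take $d\ge3$, uniform inputs and $\mathcal Y=\{0,1\}$ with the 0-1 loss. Write $x=(x_\perp,x_\parallel)\in[-\frac12,\frac12)\times\mathbb R^{d-1}/\mathbb Z^{d-1}$.

Let $\mathcal P_\eta$ be the set of problems in which $\mathbb P(S=\mathcal Y\mid X)\le\eta$ and
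$$\mathcal X_1=\{x:\gamma(x_\parallel)<x_\perp<\tfrac12\},$$
for a $C^2$ function $\gamma$ with $|\gamma|\le1/8$ and $\|\nabla^2\gamma\|_{\rm op}\le1$. Thus $\mathcal P_0$ corresponds to full supervision. A problem is *flat* if $\gamma$ is constant.

**Theorem 5 (Separation).** *Fix $\eta\in(0,1)$. For large $n$, with constants depending only on $(d,\eta)$:*

1. *$\inf_{f\text{ radial}}\sup_{\mathcal P_\eta}\mathcal E(f)\asymp n^{-1/d}$, and the lower bound already holds over flat problems.*
2. *$\inf_{f\text{ radial}}\sup_{\mathcal P_0}\mathcal E(f)\asymp n^{-2/(d+2)}$.*
3. *Let $f=\hat f$, or $f=f^T$ with $T\ge C\log n$. For $k\asymp n^{2/(d+2)}$, we have $\sup_{\mathcal P_\eta}\mathcal E(f)\asymp n^{-2/(d+2)}$. For $k=\lfloor cn\rfloor$ with $c$ small, $\mathcal E(f)\le Cn^{-1/2}$ on every flat problem.*

*Sketch for Theorem 5.* For the first item, we shift a flat frontier by $\delta\asymp n^{-1/d}$. We then adjust the annotation rate on both sides so that the total change has many vanishing moments. About $n^{1-1/d}$ samples change class, yet distances to a test point near the frontier cannot reliably detect it. See Appendix A.6. ∎

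On flat problems, disambiguation therefore removes the dimension from the exponent.

For the infimum loss, the slow rate also occurs on a single fixed problem, with the skewed corruption used in the experiments of Cabannes et al. (2021). The weights need not be radial.

**Proposition 6 (Bias of the infimum loss).** *Let $\mathcal X_1$ be a ball of radius $1/4$. Suppose that label $0$ is always revealed, and that label $1$ is replaced by $\{0,1\}$ with probability $\eta\in(0,1)$. Let the weights $\alpha_i(x)$ be nonnegative, sum to one, and depend only on $(x_j-x)_{j\le n}$. Then $\mathcal E(f^{\rm IL})\ge c(d,\eta)\,n^{-1/d}$.*

Theorem 3 gives $O(n^{-2/(d+2)})$ on the same problem.

## 6. Related work

Non-ambiguity goes back to Cour et al. (2011), and Liu and Dietterich (2014) used it to analyze empirical risk minimization. The objective (1) and its alternating minimization are due to Cabannes et al. (2021). They prove rates for the global minimizer under class separation, and consistency for the initialization of the heuristic. Cabannes (2022, §4.3.4) identifies the interaction between the recovered labels as the main difficulty of the analysis.

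Nearest neighbor methods for partial labels were proposed by Hüllermeier and Beringer (2006). The most recent guarantees we know are those of Errandonea et al. (2026), who prove consistency and instance-dependent rates for an adaptive choice of $k$. Their assumptions are weaker than ours and allow noisy labels. Both methods are radial, so by Theorem 5 they are polynomially slower than disambiguation over $\mathcal P_\eta$. Another response to skewed annotation is to estimate the missingness mechanism (Sportisse et al., 2023), which requires a model for it.

Balancing $r^2$ against $r/\sqrt k$ is the analogue, for deterministic labels, of the classical bias–variance analysis of nearest neighbors (Hall et al., 2008). Estimators that explicitly fit a smooth surface can reach $n^{-2/(d+1)}$ for $C^2$ frontiers (Korostelev and Tsybakov, 1993). We do not claim optimality among all estimators.

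Iterated voting is a form of threshold dynamics (Merriman et al., 1994; Esedoğlu and Otto, 2015), whose large-sample limit on graphs is studied by Laux and Lelmi (2022). We borrow from this literature the use of balls as barriers. The competition between curvature and data fidelity is familiar from total variation denoising (Chan and Esedoğlu, 2005). Our local comparison for global minimizers is a hole-filling argument in the manner of Widman (1971). Proposition 4 parallels the result of Calder et al. (2020) that $p$-Laplacian learning, $p>1$, degenerates at label rates $\beta\ll r^p$. The lower bounds use the methods of Le Cam and Assouad (see Tsybakov, 2009).

## 7. Conclusion

When classes touch, disambiguation restores the rate of fully supervised nearest neighbors, which no radial rule can do. Logarithmically many rounds of alternating minimization suffice. Three questions remain open.

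- *Scarce annotations.* Condition (7) needs $n\gtrsim\beta^{-(d+2)}$ up to logarithms, while Proposition 4 only rules out $n\ll\beta^{-d}$.
- *Other weights.* Signed weights might exploit smoother frontiers, but Lemma 2 relies on majority votes.
- *Noisy labels.* Our proof uses the fact that $f^*(x_j)$ is always a candidate. We do not know whether a comparable gain survives label noise.

## A. Proofs

**Conventions.** Local arguments take place in $\mathbb R^d$, to which the sample and the classes are lifted periodically. In A.1–A.3, the constants $c,C$ and those in $O(\cdot)$ depend only on $(d,L)$. Assumption 1 gives $c\le p\le C$, so $\varrho\asymp b\asymp r$.

The constants $c_1,C_1$ do not depend on $c_0$, which we take small enough that $4C_1c_0\le c_1$. We choose $C_*$ last. By (7), we may then assume
$$Lr\le c_0\beta/2,\qquad r/R\le c_0\beta,\qquad b\le R/24 .$$
Write $\Theta(h)=h-c_1\beta\min(h,r)$. This function is nondecreasing and 1-Lipschitz. On $\Omega$, the right-hand side of (8) is at most
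$$\Theta(h)+c_1\beta r/2.\tag{10}$$

### A.1 Counting neighbors

We use the following form of the Vapnik–Chervonenkis inequality, which follows from Dudley's bound and the bounded differences inequality (Boucheron et al., 2013, Chapters 6 and 13). Take $N$ i.i.d. points $Z_i$, a fixed function $w$ with values in $[0,1]$, and a class of sets $V$ of VC dimension $\nu\geq1$. With probability at least $1-e^{-u}$,
$$\sup_V\Big|\sum_i(w\mathbf 1_V)(Z_i)-N\,\mathbb E[w\mathbf 1_V]\Big|\le C\sqrt{N(\nu+u)}.$$

**Lemma 7.** *Let $x\in\mathcal X$, $j\ge1$, $u\ge0$ and $v=u+\log(2mj)$. With probability at least $1-e^{-u}$,*
$$\sup_{B(x,2bj)}\varepsilon\le Lr+C\big(\sqrt{v/k}+v/k\big).$$
*Consequently, $\mathbb P(\Omega^c)\le e^{-c\beta^2k}$.*

*Proof.* Cover $B(x,2bj)$ by $Cj^d$ balls of radius $b$. Every set $V$ involved lies in one of the concentric balls of radius $4b$.

The number $N$ of samples in such a ball is binomial with mean at most $Ck$. By Bernstein's inequality, $|N-\mathbb EN|\le C(\sqrt{ku'}+u')$ with probability at least $1-2e^{-u'}$. Given $N$, these samples are i.i.d., and the sets $V$ have VC dimension bounded in terms of $d$. For each $w$, the sums are thus uniformly within $C\sqrt{N(1+u')}$ of their conditional means, with probability at least $1-e^{-u'}$. The conditional means are within $|N-\mathbb EN|$ of the true means. A union bound over the balls and the $m+1$ weights, with $u'=Cv$, proves the first claim.

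For the second, take $j=\lceil\sqrt d/b\rceil\le Cn$ and $u=c\beta^2k$, and use (7). ∎

**Lemma 8.** *On $\Omega$, all neighbors of any point lie within distance $b$ of it. Moreover, let $x'\in B(x,b)$, and let $I=N(x')$, or $I=N_j^-$ when $x'=x_j$. For every weight $w$, and for $V$ a ball, a half-space or the whole space,*
$$\frac1k\sum_{i\in I}w(x_i,s_i)\mathbf 1_V(x_i)=\frac1{\lambda(B')}\int_{B'\cap V}\bar w\,d\lambda+O(\varepsilon(x)),$$
*where $B'=B(x',\varrho(x'))$ and $\bar w(\cdot)=\mathbb E[w\mid X=\cdot]$.*

*Proof.* On $B(x,3b)$, both $p$ and $\varrho$ are constant up to a factor $1+O(Lr)$. By the definition of $\varepsilon$, the formula therefore holds when $I$ indexes the samples in $B'$.

Likewise, for $x''\in B(x,2b)$ and $\sigma\in[1/2,2]$, the ball $B(x'',\sigma\varrho(x''))$ contains $k(\sigma^d+O(\varepsilon(x)))$ samples. The distance from $x''$ to its $k$-th neighbor is thus $\varrho(x')(1+O(\varepsilon(x)))\le b$. Since $x$ is arbitrary, this proves the first claim.

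Both choices of $I$ then lie between the index sets of the two balls $B(x',(1\pm C\varepsilon(x))\varrho(x'))$. These sets differ by $O(k\varepsilon(x))$ elements. ∎

In particular, for $c_0$ small, on $\Omega$,
$$B(x,b)\subset\mathcal X_a,\ z\ne a\quad\Longrightarrow\quad\sum_{j\in N(x)}G(a,z,s_j)\ge k\beta/2 .\tag{11}$$

### A.2 Proof of Lemma 2

Write $\delta=\delta_U$ and $\xi=r/R_U+\varepsilon(x)\le2c_0$. Let $\Phi$ be the distribution function of one coordinate of a uniform point in the unit ball. Then $\Phi(0)=1/2$, $\Phi$ is $\phi_+$-Lipschitz, and $\Phi'\ge\phi_->0$ on $[-1/2,1/2]$, with $\phi_\pm$ depending only on $d$.

Let $x'\in B(x,b)$ satisfy $\delta(x')\le3R_U/4$. If $U$ is a ball, $x'$ is at distance at least $R_U/4$ from its center. In all cases, $\delta$ is within $2b^2/R_U$ of its linearization at $x'$ throughout $B(x',b)$. Hence, for every $g\geq0$,
$$\frac{\lambda\big(B(x',\varrho(x'))\cap\{\delta>g\}\big)}{\lambda\big(B(x',\varrho(x'))\big)}=\Phi\Big(\frac{\delta(x')-g}{\varrho(x')}\Big)+O(r/R_U).\tag{12}$$

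**The labelling step.** We claim that $y_j=a$ whenever $x_j\in B(x,b)$ and $\delta(x_j)>h':=h+C'r\xi$, for a large constant $C'$. Such a point lies in $\mathcal X_a$, so $a\in s_j$. By the triangle inequality, for every $y$,
$$\sum_{i\in N_j^-}\big[\ell(f(x_i),y)-\ell(f(x_i),a)\big]\ge\ell(a,y)\big(2\,\#\{i\in N_j^-:f(x_i)=a\}-\#N_j^-\big).$$
It thus suffices that a strict majority of $N_j^-$ has depth greater than $h$. This is clear if $\delta(x_j)>h+b$. Otherwise, Lemma 8 and (12) give
$$\frac{\#\{i\in N_j^-:\delta(x_i)>h\}-\frac12\#N_j^-}{k}\ge\phi_-\min\Big(\frac{\delta(x_j)-h}{\varrho(x_j)},\frac12\Big)-C\xi .$$
This is positive for $C'$ large and $c_0$ small, which proves the claim. For small $c_0$, we also have $h'\le2R_U/3$.

**The vote.** If $\delta(x)>h'+b$, all neighbors of $x$ carry the label $a$, and we are done. Otherwise, fix $z\ne a$. The ratio $[\ell(z,y_j)-\ell(a,y_j)]/\ell(a,z)$ equals $1$ when $\delta(x_j)>h'$. By (6), it is at least $2w_z(x_j,s_j)-1$ when $0<\delta(x_j)\le h'$. It is always at least $-1$.

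Put $t=(\delta(x)-h')/\varrho(x)$ and $g=\min(h'/\varrho(x),1/4)$. Lemma 8, (12) and Assumption 2 yield
$$\frac{\sum_{j\in N(x)}[\ell(z,y_j)-\ell(a,y_j)]}{2k\,\ell(a,z)}\ge\Phi(t)+\beta\Big[\Phi\Big(t+\frac{h'}{\varrho(x)}\Big)-\Phi(t)\Big]-\frac12-C\xi\ge\Psi(t)-\frac12-C\xi,$$
where $\Psi(t)=(1-\beta)\Phi(t)+\beta\Phi(t+g)$.

We have $\Psi(0)\ge\frac12+\phi_-\beta g$, and $\Psi$ is $\phi_+$-Lipschitz. So $\Psi(t_0)\ge\frac12$ at $t_0=-(\phi_-/\phi_+)\beta g\in[-\frac14,0]$. Moreover, $\Psi$ is nondecreasing, with slope at least $\phi_-$ on $[-\frac14,\frac14]$. For small $c_0$, the lower bound above is therefore positive whenever $t>t_0+C\xi/\phi_-$.

Since $\varrho(x)g\ge c\min(h',r)$, the vote equals $a$ whenever $\delta(x)>\Theta(h')+Cr\xi$, for a suitable $c_1$. Finally, $\Theta(h')\le\Theta(h)+C'r\xi$, which gives (8). ∎

### A.3 Confining mistakes to a thin layer

If $y$ is the labelling behind $\hat f$, then $z_i=\hat f(x_i)$ and $y$ jointly minimize $Q$. Thus $\hat f$ is an update of itself.

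**Lemma 9.** *On $\Omega$, let $U\subset\mathcal X_a$ be an open ball of radius $R$. Then $\hat f$ and all the iterates $f^t$ equal $a$ on $\{\delta_U>b\}$.*

*Proof for the iterates.* Let $\delta_U(x)>b$. All sets $s_j$, $j\in N(x)$, contain $a$. Since $G(a,z,s)=0$ when $z\in s$, (11) shows that their intersection is $\{a\}$. Hence $f^0(x)=a$ by (4). Lemma 2 with $h=b$, together with (10), gives the induction step.

*Proof for $\hat f$.* Let $o$ be the center of $U$, and let $(z,y)$ be the minimizer above. Set
$$e_i=\sum_{j\in N(x_i)}\ell(z_i,y_j),\qquad F(\sigma)=\sum_{|x_i-o|<\sigma}e_i .$$
By (6) and (11),
$$e_i\ge\tfrac12k\beta\,\ell(a,z_i)\qquad\text{whenever }|x_i-o|<R-b.\tag{13}$$

Fix $\sigma\le R-3b$. Reset $z_i$ to $a$ for $|x_i-o|<\sigma$, and reset $y_j$ to $a$ for $|x_j-o|<\sigma+b$. The new configuration is feasible. The terms $e_i$ with $|x_i-o|<\sigma$ vanish, and those with $|x_i-o|\ge\sigma+2b$ are unchanged. Each remaining term grows by at most $k\ell(a,z_i)$. Minimality and (13) give
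$$F(\sigma)\le\frac2\beta\big(F(\sigma+2b)-F(\sigma)\big),\qquad\text{that is,}\qquad F(\sigma)\le\frac{F(\sigma+2b)}{1+\beta/2}.$$

On $\Omega$, a covering argument shows that $U$ contains at most $Ck(R/r)^d$ samples. Hence $F(R)\le C\Lambda k^2(R/r)^d$. Iterate the last inequality from $\sigma=3R/4$, and use (13) again:
$$\#\{i:|x_i-o|<3R/4,\ z_i\ne a\}\le k\cdot C\frac\Lambda\beta\Big(\frac Rr\Big)^de^{-c\beta R/r}.$$
With $Z=2\Lambda/\beta\ge2$, the right-hand side is at most $k\cdot CC_*^dZ^{2d+1-cC_*}$. This is at most $k/4$ when $C_*$ is large.

By Lemma 8, every $N_j^-$ has more than $k/2$ elements. The majority argument of A.2 then gives $y_j=a$ for $|x_j-o|<3R/4-b$. Consequently, $\hat f=a$ on $\{\delta_U>R/2\}$.

Now apply Lemma 2 repeatedly to $\hat f$, starting from $h=R/2$. By (10), each application lowers $h$ by $c_1\beta r/2$ as long as $h\ge r$. We eventually reach $h\le b$. ∎

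### A.4 Proof of Theorem 3

Constants may now depend on $A$ and $\rho$ as well. We treat $\hat f$ as a constant sequence of updates, with $T$ arbitrarily large.

By Lemma 7, the event $\Omega^c$ contributes at most $\Lambda e^{-c\beta^2k}$ to the error. On $\Omega$, Lemma 9 shows that points with $\tau(x)>R$ are classified correctly. The set $\{\tau\le R,\ D\le4R\}$ has volume at most $4AR^2$.

It remains to consider $x\in\mathcal X_a$ with $\tau(x)\le R$ and $D=D(x)>4R$. Let $U$ be the ball given by Assumption 3.

**Local iteration.** Let $x'\in B(x,D/2)$ satisfy $\delta_U(x')>b$. Then $x'$ has depth greater than $b$ in some ball of radius $R$ contained in $U$. Indeed, center that ball at $x'$ if $\delta_U(x')\ge R$, and otherwise make it tangent to $\partial U$ at the point nearest to $x'$. This ball lies in $U\cap B(x,D)\subset\mathcal X_a$. By Lemma 9, all iterates equal $a$ at $x'$.

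Let $J=\min(T,\lfloor D/4b\rfloor)$ and $\varepsilon_j=\sup_{B(x,2bj)}\varepsilon$. Define
$$h_J=b,\qquad h_{j-1}=\Theta(h_j)+C_1r(r/\rho+\varepsilon_j).$$
On $\Omega$, all $h_j$ lie in $[0,b]$ by (10). Lemma 2 and downward induction on $j$ show that
$$f^{T-j}=a\quad\text{on}\quad B(x,2bj)\cap\{\delta_U>h_j\}.$$
In particular, $f^T(x)=a$ if $\tau(x)>h_0$. On $[0,b]$, we have $\Theta(h)\le\theta h$ with $\theta=1-c_1\beta r/b$. Therefore
$$h_0\le\theta^Jb+C_1r\sum_{j\ge1}\theta^{j-1}(r/\rho+\varepsilon_j).\tag{14}$$

**Accumulated noise.** Apply Lemma 7 for each $j$, with $u+2\log(2j)$ in place of $u$, and recall that $\varepsilon_j\le1$ on $\Omega$. Outside an event of probability $e^{-u}$, we get, on $\Omega$,
$$\varepsilon_j\le Lr+C\sqrt{(u+\log(2mj))/k}\qquad\text{for all }j\ge1.$$
The probability weights $(1-\theta)\theta^{j-1}$ have mean $1/(1-\theta)\le C/\beta$. By Jensen's inequality, (14) becomes
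$$h_0\le C're^{-c\beta D/r}+H+\frac{Cr}\beta\sqrt{\frac uk},\qquad H=C\Big(re^{-c\beta T}+\frac{r^2}\beta+\frac r\beta\sqrt{\frac{\log(m/\beta)}k}\Big).$$

**Integration over $x$.** First consider the points where $\tau\le\min(R,\,2C're^{-c\beta D/r})$. Slice them according to $D\in[(i-1)r/\beta,\,ir/\beta]$. By Assumption 3, their volume is at most
$$\sum_{i\ge1}A\cdot2C're^{-c(i-1)}\cdot\frac{ir}\beta\le\frac{Cr^2}\beta .$$
At every other point under consideration,
$$\mathbb P\big(\Omega,\ f^T(x)\ne f^*(x)\big)\le\exp\Big(-\frac{ck\beta^2}{r^2}\big(\tau(x)/2-H\big)_+^2\Big).$$
Since $\lambda\{\tau\le u\}\le A\rho u$ for $u\le\rho$, this integrates to at most $C(H+r/(\beta\sqrt k))$. Summing all contributions, with $p\le C$, $\ell\le\Lambda$ and $r^2/\beta\le R^2$, proves (9).

For $k\asymp n^{2/(d+2)}$, both $r^2$ and $r/\sqrt k$ are of order $n^{-2/(d+2)}$, and (7) holds for large $n$. ∎

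### A.5 Proof of Proposition 4

Let $Q_{\min}$ be the minimum of (1). Take $z\equiv0$, and $y_j=0$ whenever this is allowed. The cost is at most the sum of $\#N_j^-$ over the revealed points. Revealing is independent of the inputs and $\sum_j\#N_j^-=nk$, so $\mathbb E\,Q_{\min}\le\beta nk$.

Divide the torus into $M^d$ equal cubes, with $M=\lceil C'/r\rceil$. Since $k\ge C\log n$, Chernoff's bound shows that, with probability at least $1-1/n$, every cube holds between $n/(2M^d)$ and $2n/M^d$ samples. We work on this event. For $C'$ large, $N(x)$ contains all samples in the cube of $x$ and in the adjacent cubes. It is also contained in the cubes within some constant grid distance $C''$ of that cube.

Color each cube by its majority label in the minimizer $y$. Call a cube *bad* if it is adjacent to a cube of the other color, or if its minority label has frequency at least a small constant $\kappa$. For $x_i$ in a bad cube, both labels occur at least $ck$ times in $N(x_i)$. Each bad cube thus contributes at least $ck^2$ to $Q_{\min}$, and their number $B$ is at most $CQ_{\min}/k^2$.

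Join each ordered pair of cubes by a path that adjusts one coordinate at a time. Each cube lies on at most $dM^{d+1}$ such paths, and every path between different colors meets a bad cube. The rarer color therefore occupies at most $2dMB$ cubes.

Choose $\kappa$ small in terms of $C'$ and $C''$. Then $\hat f(x)$ is the dominant color whenever all cubes within grid distance $C''$ have that color and are not bad. So $\hat f$ is constant outside a set of volume at most
$$CMB/M^d\le CQ_{\min}/(nkr).$$
A constant predictor has error $1/2$. Taking expectations concludes the proof. ∎

### A.6 Proof of Theorem 5

Problems in $\mathcal P_\eta$ satisfy Assumptions 1–3 with $L=0$, $\beta=1-\eta$, $D\equiv\rho=1/8$ and $A=A(d)$. Indeed, the two frontiers are at distance at least $3/8$, and they are Lipschitz graphs with Hessian bounded by $1$. Tangent balls of radius $1/8$ thus stay within one class.

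Below, $\mathsf H^2$ is the squared Hellinger distance. We use Le Cam's bound: if $n\mathsf H^2(P,P')\le1/4$, the two error probabilities of any test between $P^{\otimes n}$ and $P'^{\otimes n}$ sum to at least $1/2$.

**Item 1, upper bound.** Copying the nearest revealed label is a radial rule. It errs at $x$ with probability at most $\exp(-n\beta\omega_d\tau(x)^d)$. This integrates to at most $C(d)(n\beta)^{-1/d}$.

**Item 1, lower bound.** The proof has four steps.

*A profile with vanishing moments.* We construct a function $\varphi$ supported in $[0,K+1]$ such that
$$\varphi=1\text{ on }(0,1],\qquad|\varphi|\le\eta/4\text{ on }(1,K+1],\qquad\int\varphi(u)u^j\,du=0\quad(0\le j\le2d).$$
On polynomials $\pi$ of degree at most $2d$, the linear form $\pi\mapsto-\int_0^1\pi((u-1)/K)\,du$ is bounded uniformly in $K\ge1$. It therefore equals $\pi\mapsto\int_0^1P_K\pi$ for a polynomial $P_K$ that is bounded on $[0,1]$ uniformly in $K$. Set $\varphi(u)=K^{-1}P_K((u-1)/K)$ on $(1,K+1]$, and take $K=K(d,\eta)$ large.

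*Two flat problems.* Let $q=1-\eta/2$, and let $\delta>0$ satisfy $(K+1)^2\delta^2\le1/200$. Problem $P$ has $\gamma=0$ and reveals each label with probability $q$. Problem $P'$ has $\gamma=\delta$ and, almost everywhere,
$$P'(S=\{1\}\mid x)=q\big[\mathbf 1_{x_\perp>0}-\varphi(x_\perp/\delta)\big],\qquad P'(S=\{0\}\mid x)=q\big[\mathbf 1_{x_\perp<0}+\varphi(1-x_\perp/\delta)\big].$$
The first expression vanishes for $x_\perp<\delta$, and the second for $x_\perp>\delta$. Elsewhere, each lies within $q\eta/4$ of $q$, hence in $[1-\eta,1]$. So both problems belong to $\mathcal P_\eta$. Their targets disagree on the slab $0<x_\perp<\delta$.

*Comparing the laws of distances.* Fix $x$ in this slab, and write $W=|x-X|^2=U^2+V$. Here $U\in[-\frac12,\frac12)$ is the offset in the first coordinate, and $V$ is an independent sum of $d-1$ squared uniform variables. Let $\psi$ be the density of $V$. Fresnel's estimate $|\int_{-1/2}^{1/2}e^{i\omega u^2}du|\le C|\omega|^{-1/2}$ gives
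$$|\hat\psi(\omega)|\le C|\omega|^{-(d-1)/2}.$$

For each of the three possible sets $s$, let $g_s$ and $g_s+\Delta_s$ be the sub-probability densities of $W$ on $\{S=s\}$ under $P$ and $P'$. Then
$$\Delta_s(w)=\int\chi_s(u/\delta)\,\psi(w-u^2)\,du,$$
where $\chi_s$ is a combination of translates and reflections of $\varphi$. It is bounded by $2$, supported in $[-K-1,K+1]$, and has vanishing moments up to order $2d$. A Taylor expansion of the exponential gives
$$|\hat\Delta_s(\omega)|=\delta\,\Big|\int\chi_s(v)e^{i\omega\delta^2v^2}dv\Big|\,|\hat\psi(\omega)|\le C\delta\min\big(1,(\delta^2|\omega|)^d\big)|\omega|^{-(d-1)/2}.$$
Since $d\ge3$, the square of this bound is integrable. Plancherel's theorem and the substitution $\omega\to\omega/\delta^2$ yield
$$\int\Delta_s^2\le C\delta^{2d-2}.\tag{15}$$

*The Hellinger distance.* The function $\Delta_s$ vanishes beyond $w_*=(d-1)/4+1/200$. We claim that $g_s\ge c\delta^{d-2}$ on $[4\delta^2,w_*]$.

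Under $P$, each $s$ has conditional probability at least $\eta/2$ on one of the events $\{\pm U\in(\delta,1/3)\}$. Hence
$$g_s(w)\ge\frac\eta2\int_\delta^{1/3}\psi(w-u^2)\,du .$$
For $w\le1/8$, restrict the integral to $u\in(\sqrt w/2,3\sqrt w/4)$. Since $\psi(v)=c_dv^{(d-3)/2}$ on $(0,1/4)$, we get $g_s(w)\ge cw^{(d-2)/2}$.

For $w\in[1/8,w_*]$, restrict it to $u\in(1/10,1/5)$. Then $w-u^2$ stays in a fixed compact subset of $(0,(d-1)/4)$. There $\psi\ge c$, because $\psi$ dominates the $(d-1)$-fold convolution of $\mathbf 1_{[0,1/4]}$. This proves the claim.

The event $\{W\le4\delta^2\}$ has probability at most $C\delta^d$ under both laws. By (15), the two laws of $(W,S)$ therefore satisfy
$$\mathsf H^2\le C\delta^d+\sum_s\int_{4\delta^2}^{w_*}\frac{\Delta_s^2}{g_s}\le C\delta^d .$$
Take $\delta=cn^{-1/d}$. At each $x$ in the slab, a radial rule is a test between the $n$-fold products of these laws. By Le Cam's bound and integration over the slab, its errors under $P$ and $P'$ sum to at least $\delta/2$.

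**Item 2.** With full labels, $\hat f$ is the $k$-nearest neighbor rule, which is radial. Theorem 3 gives the upper bound.

For the lower bound, tile the $(d-1)$-dimensional torus by cubes of side $l$. On cube $j$, place a rescaled copy $\zeta_j$ of a fixed smooth bump with values in $[0,1]$, supported inside the cube and equal to $1$ on the concentric cube of side $l/2$. Set
$$\gamma_\sigma=\delta\sum_j\sigma_j\zeta_j,\qquad\sigma_j\in\{0,1\},\qquad\delta=cl^2 .$$
For small $c$, these frontiers define problems in $\mathcal P_0$.

Let $x_\parallel$ lie in the central part of cube $j$, and let $0<x_\perp<\delta$, so that $f^*(x)=1-\sigma_j$. Flipping $\sigma_j$ only changes labels in $B(x,Cl)\cap\{0\le X_\perp\le\delta\}$.

Condition on $|x-X|=t\in[C'\delta,Cl]$. The slab $\{0\le X_\perp\le\delta\}$ then has probability at most $C\delta/t$. For $C'$ large, the conditional probability of label $1$ thus lies in $[1/4,3/4]$, and the flip changes it by at most $C\delta/t$. The two laws of $(|x-X|,S)$ satisfy
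$$\mathsf H^2\le C\delta^d+C\int_0^{Cl}\frac{\delta^2}{t^2}\,t^{d-1}dt\le Cl^{d+2}.$$

Choose $1/l=\lceil C''n^{1/(d+2)}\rceil$ with $C''$ large, and draw $\sigma$ uniformly. By Le Cam's bound, any radial rule errs at $x$ with probability at least $1/4$. The points $x$ considered have total volume $2^{-(d-1)}\delta\asymp n^{-2/(d+2)}$.

**Item 3.** Over $\mathcal P_\eta$, the upper bound is Theorem 3. The lower bound follows from item 2, because $\mathcal P_0\subset\mathcal P_\eta$ and both estimators reduce to nearest neighbors on $\mathcal P_0$.

Now take a flat problem and $k=\lfloor cn\rfloor$, with $c$ small enough for (7) to hold. On $\Omega$, Lemma 9 shows that all iterates are correct on $\{\tau>b\}$.

Suppose that an iterate is correct on $\{\tau>h\}$, with $h\le b$. At a point $x$ with $0<\tau(x)\le b$, apply Lemma 2 to the half-space that contains $x$ and is bounded by the nearest frontier. The next iterate is then correct wherever $\tau>\min(b,\ \theta h+C_1r\sup\varepsilon)$. Hence $f^T$ is correct wherever
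$$\tau>\theta^Tb+C\sup\varepsilon .$$
The same holds for $\hat f$ with $T=\infty$. Lemma 7, with $L=0$ and bounded $j$, gives $\mathbb E\sup\varepsilon\le Cn^{-1/2}$ and $\mathbb P(\Omega^c)\le e^{-cn}$. The bound $Cn^{-1/2}$ follows. ∎

### A.7 Proof of Proposition 6

By translation invariance, the error does not depend on the center $o$ of the ball. We may therefore draw $o$ uniformly, independently of the inputs.

Fix $x$ and a large constant $K=K(d,\eta)$. Choose $\delta=cn^{-1/d}$ so small that, with probability at least $1/2$, no input lies within $K\delta$ of $x$. Condition on such inputs, which fixes the weights. Let $v_i$ be the shortest displacement from $x$ to $x_i$.

The event $\{1/4-\delta<|x-o|<1/4\}$ has probability at least $c\delta$. On this event, $f^*(x)=1$ and the direction $e=(x-o)/|x-o|$ is uniform. Every input with $\langle e,v_i\rangle>\delta$ lies outside the ball, so it carries the set $\{0\}$.

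By symmetry, the inputs with $\langle e,v_i\rangle>0$ have total weight at least $1/2$ with probability at least $1/2$. Those with $0<\langle e,v_i\rangle\le\delta$ have expected weight at most $C/K$. For $K$ large, Markov's inequality shows that, with probability at least $1/4$, the sets $\{0\}$ have weight at least $1/2-\eta/8$.

In that case, the weight of the sets $\{1\}$ has conditional mean at most
$$(1-\eta)\big(\tfrac12+\tfrac\eta8\big)\le\big(1-\tfrac\eta2\big)\big(\tfrac12-\tfrac\eta8\big).$$
By Markov's inequality again, this weight is below $1/2-\eta/8$ with probability at least $\eta/2$, and then $f^{\rm IL}(x)=0$. Multiplying these probabilities gives $\mathcal E(f^{\rm IL})\ge c\delta$. ∎
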